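# The Limits of Threshold Rules for the Lookback Put under Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programs with which Helmes and Stockbridge solve the perpetual lookback put for a regime switching geometric Brownian motion search over one exercise level per regime. This paper determines how far that reduction extends when the holder applies a utility function $H$ to the payoff. For smooth $H$ of polynomial growth with $H(0)=0$ and $H'>0$, the exercise regions have threshold form in all models satisfying an integrability condition if and only if absolute risk aversion is nondecreasing. Among the powers $H(w)=w^p$, the original problem $p=1$ is therefore the boundary case. For every $p\in(0,1)$, six regimes that share a drift and differ in volatility can produce arbitrarily many exercise intervals, so no search over a bounded number of intervals is exact for all such models. When the drift also switches, the number of intervals can be exponential in the number of regimes, with coefficients of linear bit length (for rational $p$ and discount rate). A suitable threshold rule always retains the fraction $2^{p-1}$ of the value. For small $p$ there are models in which none retains much more than $4/5$.

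**Key Words.** optimal stopping, regime switching, lookback option, threshold rule, risk aversion, free boundary.

**MSC 2020 Classifications.** 60G40, 60J28, 91G20.

## 1 Introduction

An asset price whose coefficients depend on the state of the market, together with its running maximum, is commonly modelled by

$$
dX(t)=\mu_{\epsilon(t)}X(t)\,dt+\sigma_{\epsilon(t)}X(t)\,dW(t),\qquad Y(t)=y\vee\max_{0\le s\le t}X(s),\tag{1}
$$

where $\epsilon$ is a finite state Markov chain independent of the Brownian motion $W$. This paper considers the holder of a perpetual lookback put who has utility function $H$ and selects an exercise time $\tau$ to maximize

$$
E\left[e^{-\lambda\tau}H\big(Y(\tau)-X(\tau)\big)\right].\tag{2}
$$

Helmes and Stockbridge [9] treat $H(w)=w$ by linear programming. Their infinite-dimensional program accommodates general rewards. The finite programs they solve for (1) rely on an additional premise: in regime $i$ the option is exercised when $Z=Y/X$ is at or above some level $k_i$. The levels determine the intervals on which moment conditions are imposed, and they are located by a search.

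The aim of this paper is to find the limits of that method. Theorem 3.1 shows that, under Condition 2.1 below, the threshold form holds in every model exactly when $-H''/H'$ is nondecreasing. This confirms the premise of [9], but shows that it fails for $H(w)=w^p$ as soon as $p<1$.

One might hope to repair the search by allowing several intervals per regime, with their number bounded in terms of the number of regimes. The main result, Theorem 4.3, rules this out. For any $p\in(0,1)$ and any common drift $0\le\mu<\lambda$, six volatility regimes can produce as many exercise intervals as one wishes. The volatilities stay in a fixed compact range, while some switching rates grow with the number of intervals. The mechanism is that a rapidly cycling chain creates a damped oscillation in the value function next to its free boundary. Another regime can be tuned to exercise according to the sign of that oscillation. We do not claim that six is the least possible number.

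Threshold solutions for regime switching Russian and American options were obtained by Guo [6], Guo and Zhang [7] and Jobert and Rogers [11]. The closest structural results concern Lévy processes. Hsiau, Lin and Yao [10] and Lin and Yao [12] show that increasing, right-continuous, log-concave rewards have one-sided solutions, and [10] gives a converse; see also [5]. The condition found here is log-concavity of $H'$, and Remark 4.4 shows that log-concavity of the reward gives no bound at all once the volatility switches.

Individual examples of disconnected regions are known. Carpenter, Stanton and Wallace [4] exhibit a utility-maximizing executive who exercises at low and high prices but not in between. Assing and Zhao [2] find a disconnected continuation region when volatility reacts to the price. Monotone risk aversion in the sense of Pratt [14] was already applied to option exercise by Hausman and White [8]. The iteration in Section 5.1 is inspired by the sawtooth constructions of Telgarsky [16] and Yarotsky [17], although here the weights between layers must be nonnegative, as in [1]. To our knowledge, it has not been observed before that a fixed payoff and a fixed number of regimes allow unboundedly many intervals.

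Section 2 formulates the problem and gives local tests for stopping and for continuation. Section 3 characterizes the utilities with threshold solutions. The remaining sections construct the examples, first with switching volatility and then with switching drift as well.

## 2 Stochastic Formulation and Local Tests

### 2.1 Formulation of the stopping problem

Fix $\lambda>0$. A *model* consists of a finite set of regimes, drifts $\mu_i$, coefficients $a_i=\sigma_i^2/2>0$, and switching rates $q_{ij}\ge0$ for $i\ne j$. It is *fully connected* if all these rates are positive, as in [9]. Rates not mentioned in a construction are zero. Put $q_i=\sum_{j\ne i}q_{ij}$ and $\beta_i=\lambda+q_i$.

The holder observes $X$ and $\epsilon$, and receives nothing on $\{\tau=\infty\}$. For $0<x\le y$, let $v_i(x,y)$ be the supremum of (2) when $(X,Y,\epsilon)$ starts at $(x,y,i)$. Define

$$
h(x,y)=H(y-x),\qquad u_i=v_i-h\ge0,\qquad \mathcal S_i=\{u_i=0\}.
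$$

We call $\mathcal S_i$ the *exercise region* of regime $i$. The model has the *threshold property* if $(x,y)\in\mathcal S_i$ and $y'>y$ imply $(x,y')\in\mathcal S_i$.

**Condition 2.1**

i) *$H$ is continuous on $[0,\infty)$ with $H(0)=0$, and is twice continuously differentiable on $(0,\infty)$ with $H'>0$.*

ii) *For some $r>0$, $H(w)\le C(1+w^r)$ and $r\mu_i+r(r-1)a_i<\lambda$ for all $i$.*

Under ii) we can choose $r'>r$ and $\vartheta\in(0,\lambda)$ with $r'\mu_i+r'(r'-1)a_i\le(\lambda-\vartheta)r'/r$ for all $i$. Then $(e^{-(\lambda-\vartheta)t}X(t)^r)^{r'/r}$ is a supermartingale, and the maximal inequality yields

$$
E\Big[\sup_{t\ge0}e^{-(\lambda-\vartheta)t}Y(t)^r\Big]\le \frac{r'}{r'-r}\,y^r.\tag{3}
$$

This bound does not involve the switching rates. Since $X$ is proportional to its initial value, dominated convergence shows that each $v_i$ is continuous. Also $v_i>0$, so $\mathcal S_i$ does not meet the diagonal.

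By (3), the general theory of optimal stopping [13, Chapter I] applies. The dynamic programming principle holds, and the first entrance time $\tau^*$ into the exercise regions is the smallest optimal time. The process $e^{-\lambda t}v_{\epsilon(t)}(X(t),Y(t))$ is a supermartingale, and is a martingale up to any optimal time.

**Example 2.2** *Power utility.*

When $H(w)=w^p$, each $v_i$ is homogeneous of degree $p$. As in [15, 9], membership in $\mathcal S_i$ then depends only on $z=y/x$. The connected components of the corresponding set of $z$ are the *exercise intervals*. For this utility we normalize $y=1$, omit it from the notation, and write $g(x)=(1-x)^p$.

Suppose $p<1$ and all $\mu_i\le\lambda$, and put $\kappa=p/(1-p)$. The variable $\Xi=\sup_te^{-\lambda t}X(t)$ satisfies $P(\Xi>s)\le x/s$, and the discounted reward is at most $(1\vee\Xi)^p$. Hence

$$
v_i(x)\le1+\kappa x,\qquad 0\le u_i(x)\le(1+\kappa)x.\tag{4}
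$$

### 2.2 Tests for stopping and continuation

The process $Y$ is constant while $X<Y$, so we fix $y$ and regard all functions as functions of $x\in(0,y)$. Define

$$
L_if=a_ix^2f''+\mu_ixf'-\lambda f,\qquad F_i=L_ih+\sum_{j\ne i}q_{ij}u_j .
$$

Let $X^i$ be the price with the regime frozen at $i$. Let $I\subset(0,y)$ be a compact interval and $T$ the first time $X^i$ reaches an endpoint of $I$. Apply dynamic programming at the minimum of $T$ and the first switching time, and subtract Itô's formula for $h$. This gives, for $x\in I$,

$$
u_i(x)=\sup_\tau E\left[\int_0^{\tau\wedge T}e^{-\beta_it}F_i(X^i(t))\,dt+I_{\{\tau\ge T\}}e^{-\beta_iT}u_i(X^i(T))\right].\tag{5}
$$

This is a scalar obstacle problem for a nondegenerate diffusion with a continuous running reward. We use its standard regularity (see [3, Chapter 3]): $u_i$ has a locally Lipschitz derivative, $(L_i-q_i)u_i+F_i=0$ on $\{u_i>0\}$, and $u_i'=u_i''=0$ and $F_i\le0$ almost everywhere on $\{u_i=0\}$. Consequently

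$$
0\le L_iu_i+\sum_{j\ne i}q_{ij}(u_j-u_i)\le-L_ih\quad\text{a.e. on }\{u_i=0\},\tag{6}
$$

while on $\{u_i>0\}$ the middle expression equals $-L_ih$.

**Lemma 2.3** *Assume Condition 2.1, and let $I=[x-\alpha,x+\alpha]\subset(0,y)$.*

(a) *If $F_i(x)>0$, then $u_i(x)>0$.*

(b) *We have $u_i(x)=0$ provided*

$$
\max_IF_i+\frac{y^4(6a_i+2|\mu_i|)^2}{\beta_i\alpha^4}\max_Iu_i<0.\tag{7}
$$

(c) *In a model with $m$ regimes, adding $\eta>0$ to every rate changes each $v_i$ by at most $C(1+y^r)m\eta$. Here $C$ depends only on $H$ and the constants in (3).*

Proof. For (a), use (5) with $\tau=T$ on an interval where $F_i>0$.

For (b), let $M=\max_Iu_i$, $f(\xi)=M(\xi-x)^4/\alpha^4$ and $b=y^2(12a_i+4|\mu_i|)$. On $I$,

$$
(L_i-q_i)f(\xi)\le\frac{M}{\alpha^4}\Big(b(\xi-x)^2-\beta_i(\xi-x)^4\Big)\le\frac{Mb^2}{4\beta_i\alpha^4}\le-F_i(\xi).
$$

Moreover $f\ge0$, and $f\ge u_i$ at the endpoints. By Itô's formula, every expectation in (5) is at most $f(x)=0$.

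For (c), the new chain can be taken to agree with the old one until an independent exponential time $\zeta$ of rate $(m-1)\eta$. Dynamic programming at $\zeta$ and (3) bound the change in value by

$$
CE\big[e^{-\lambda\zeta}(1+Y(\zeta)^r)\big]\le C'(1+y^r)E\big[e^{-\vartheta\zeta}\big]\le C'(1+y^r)m\eta/\vartheta.\qquad\square
$$

The hypotheses of (a) and (b) are strict inequalities, so they also hold at nearby points. By (c), any finite collection of them survives the addition of a small $\eta$ to all rates. This is how our examples will be made fully connected.

## 3 General Utility Functions

Let $R=-H''/H'$ denote the coefficient of absolute risk aversion.

**Theorem 3.1** *Suppose $H$ satisfies Condition 2.1 i) and has polynomial growth. The following are equivalent.*

(a) *$R$ is nondecreasing on $(0,\infty)$.*

(b) *Every model satisfying Condition 2.1 ii) has the threshold property.*

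(c) *Every fully connected two-regime model satisfying Condition 2.1 ii) has the threshold property.*

Proof. Assume (a). We use a comparison of the type introduced by Pratt [14]. Let $(x,y)\in\mathcal S_i$ and $y'>y$. Put $w=y-x>0$, $w'=y'-x$ and $c=H'(w')/H'(w)$. The ratio $H'(w'+s)/H'(w+s)$ is nonincreasing in $s$, so $H(w'+s)-cH(w+s)$ is largest at $s=0$. Thus

$$
H(w'+s)\le cH(w+s)+d\quad(s\ge-w),\qquad d:=H(w')-cH(w).
$$

Taking $s=-w$ shows that $d\ge0$. Along a common price path, the running maxima started from $y$ and $y'$ satisfy $Y'\le Y+w'-w$. Hence $H(Y'-X)\le cH(Y-X)+d$ at all times, and

$$
v_i(x,y')\le c\,v_i(x,y)+d=H(w').
$$

This proves (b), which contains (c).

Now suppose $R(w_1)>R(w_2)$ for some $w_1<w_2$. Choose a large $a>0$ and then $b\in\mathbb R$ so that

$$
f(w)=-aR(w)-b-\lambda H(w)/H'(w)
$$

satisfies $f(w_1)<0<f(w_2)$. Fix $x$ so large that $a_0=a/x^2$ and $\mu_0=b/x$ satisfy Condition 2.1 ii), and put $y_l=x+w_l$. Then $L_0h(x,y_l)=H'(w_l)f(w_l)$ for $l=1,2$.

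Let regime 1 be absorbing with $\mu_1=0$. As $a_1\to0$, the function $u_1$ stays locally bounded by (3), and $F_1\to-\lambda h$ locally uniformly off the diagonal. By Lemma 2.3(b) we can fix $a_1$ so that $u_1(\cdot,y_l)$ vanishes near $x$ for $l=1,2$.

At those points $F_0=L_0h$, whatever the value of $q_{01}$, and $u_0$ is bounded uniformly in $q_{01}$. For large $q_{01}$, the two tests give $(x,y_1)\in\mathcal S_0$ and $(x,y_2)\notin\mathcal S_0$. Adding a small $\eta$ to both rates shows that (c) fails. $\square$

For $H(w)=w^p$ we have $R(w)=(1-p)/w$, so the threshold property holds in all models exactly when $p\ge1$. Concavity alone is not the obstruction, since exponential utility satisfies (a).

## 4 Geometric Brownian Motion with Switching Volatility

Throughout this section $H(w)=w^p$ with $0<p<1$, and all regimes have the same drift $\mu\in[0,\lambda)$. Condition 2.1 then holds with $r=p$. On $(0,1)$ we have $-L_ig=a_i\varphi+\psi$, where

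$$
\varphi(x)=p(1-p)x^2(1-x)^{p-2}>0,\qquad\psi(x)=\mu px(1-x)^{p-1}+\lambda(1-x)^p>0.
$$

### 4.1 Bounds that do not depend on the switching rates

**Lemma 4.1**

(a) *The function $\max_iu_i$ is nondecreasing on $(0,1)$.*

(b) *For each $\bar a$ there is $\xi>0$ such that all $u_i$ vanish on $(0,\xi]$ whenever all $a_i\le\bar a$.*

(c) *For each $s\in(0,1)$ there is $\underline a$ such that all $u_i$ are positive on $[s,1]$ whenever all $a_i\ge\underline a$.*

(d) *For a single regime, $v(x)\to1+\kappa x$ in $C^2$ on compact subsets of $(0,1)$ as $a\to\infty$.*

Proof. (a) Let $x<x'<1$. Since $L_ig<0$, the process $e^{-\lambda t}g(X(t))$ is a bounded supermartingale until $X$ reaches $x'$. Dynamic programming at that time gives $v_i(x)\le g(x)+\max_ju_j(x')$.

(b) Let $f(x)=2(1+\kappa)(x-\xi)_+^2/\xi$. By (4), $f(2\xi)\ge u_i(2\xi)$ for all $i$. On $(0,2\xi)$,

$$
L_i(g+f)\le-\lambda(1-2\xi)^p+(1+\kappa)(16\bar a+8\mu)\xi,
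$$

which is negative for small $\xi$. The argument in (a), applied to $g+f$, gives $v_i\le g+f$ on $(0,2\xi]$.

(c) Take $\underline a>\mu$ and $x\in[s,1]$, and let $\tau$ be the hitting time of $s/2$. The drift of $\log X$ is at most $\mu-\underline a$, so $E\tau\le\log(2/s)/(\underline a-\mu)$. By Jensen's inequality, $v_i(x)\ge e^{-\lambda E\tau}(1-s/2)^p$. For large $\underline a$ this exceeds $(1-s)^p\ge g(x)$.

(d) As $a\to\infty$, the process $X(\cdot/a)$ converges in law to $M(t)=x\exp(\sqrt2\,W(t)-t)$. This martingale tends to zero, and $P(\sup M>s)=x/s$ for $s\ge x$. Stop at time $t/a$ and apply Fatou's lemma, first as $a\to\infty$ and then as $t\to\infty$. We obtain

$$
\liminf_{a\to\infty} v(x)\ge E[(1\vee\sup M)^p]=1+\kappa x.
$$

Together with (4), this gives pointwise convergence. By (c), on any fixed interval $[s,1)$ we eventually have $v=c_1x^{\gamma_1}+c_2x^{\gamma_2}$, where $\gamma_1\to0$ and $\gamma_2\to1$ are the roots of $a\gamma(\gamma-1)+\mu\gamma=\lambda$. Convergence at two points implies convergence of $c_1$ and $c_2$, and hence of the derivatives. $\square$

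Part (a) shows that a single regime always has the threshold property.

### 4.2 An oscillation at the free boundary

Consider three regimes whose coefficients $a_1,a_2,a_3$ are not all equal. Let them be visited cyclically, with

$$
q_{12}=a_1/\delta^2,\qquad q_{23}=a_2/\delta^2,\qquad q_{31}=a_3/\delta^2.\tag{8}
$$

Let $k_\delta$ be the largest $x$ at which one of $u_1,u_2,u_3$ vanishes. It exists by Lemma 4.1(b). Put

$$
\omega=e^{2\pi\sqrt{-1}/3},\qquad \rho=3^{1/4}e^{-\pi\sqrt{-1}/12}.
$$

Then $\rho^2=1-\omega$, $\operatorname{Re}\rho>0$ and $\operatorname{Im}\rho\ne0$.

**Proposition 4.2** *Suppose $k_\delta\to k\in(0,1)$ along a sequence $\delta\to0$. Then, along a subsequence and locally uniformly for $t\ge0$,*

$$
\delta^{-2}u_3(k_\delta e^{\delta t})\longrightarrow Q(t)+\operatorname{Re}\big(Ae^{-\rho t}\big),\tag{9}
$$

*where $Q$ is a real quadratic polynomial with $Q''>0$ and $A$ is a nonzero complex number.*

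Proof. Take indices modulo 3 and set $U^\delta_j(t)=\delta^{-2}u_j(k_\delta e^{\delta t})$. By (6),

$$
(U_j^\delta)''+\delta\Big(\frac{\mu}{a_j}-1\Big)(U_j^\delta)'-\frac{\delta^2\lambda}{a_j}U_j^\delta+U^\delta_{j+1}-U^\delta_j=f^\delta_j\quad\text{a.e.},\tag{10}
$$

where $0\le f_j^\delta(t)\le(\varphi+\psi/a_j)(k_\delta e^{\delta t})$. The upper bound is attained wherever $U_j^\delta>0$, and in particular for $t>0$. It converges locally uniformly to

$$
c_j=\varphi(k)+\psi(k)/a_j .
$$

The numbers $c_j$ are positive and not all equal.

For a real triple $U$, write $\bar U=\frac13\sum_jU_j$ and $\hat U=\frac13\sum_j\omega^{-j}U_j$, so that $U_j=\bar U+2\operatorname{Re}(\omega^j\hat U)$. In these coordinates the system $U_j''+U_{j+1}-U_j=f_j$ becomes

$$
\bar U''=\bar f,\qquad\hat U''-\rho^2\hat U=\hat f.\tag{11}
$$

We first establish compactness. Let $\Lambda_\delta=|U^\delta(0)|+|(U^\delta)'(0)|$. By (10) and Gronwall's inequality, $U^\delta$ and its first two derivatives are $O(1+\Lambda_\delta)$ on each compact interval.

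Suppose $\Lambda_\delta\to\infty$ along a subsequence. Then $U^\delta/\Lambda_\delta$ has a nonzero limit point $U\ge0$ in $C^1_{\rm loc}(\mathbb R)$. It solves (11) with $f=0$ and satisfies $\min_jU_j(0)=0$. The function $\bar U$ is affine and nonnegative, hence constant. Then $|\hat U|\le\bar U$ is bounded on $\mathbb R$, which forces $\hat U=0$. Thus all $U_j$ equal the same constant, and that constant is zero. This is a contradiction.

Therefore, along a subsequence, $U^\delta\to U\ge0$ in $C^1_{\rm loc}(\mathbb R)$ and $f^\delta\to f$ weakly on compact intervals. The limits satisfy (11) and $\min_jU_j(0)=0$. Moreover

$$
f_j\ge0,\qquad f_j=c_j\ \text{ a.e. on }\{U_j>0\}\cup(0,\infty).\tag{12}
$$

On $[0,\infty)$, the function $\bar U$ is thus a quadratic $Q$ with $Q''=\bar c>0$. The bound $|\hat U|\le\bar U$ excludes the solution $e^{\rho t}$, so

$$
\hat U(t)=-\hat c/\rho^2+\tfrac12Ae^{-\rho t},\qquad t\ge0,
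$$

for some $A$. After a constant is absorbed into $Q$, this gives (9).

It remains to prove that $A\ne0$. Suppose $A=0$. Then $\hat U'(0)=0$, so the three derivatives $U_j'(0)$ coincide. One of the nonnegative functions $U_j$ vanishes at $0$, so their common value $\bar U'(0)$ is zero.

By (11) and (12), $\bar U$ is convex. By Lemma 4.1(a), it is bounded on $(-\infty,0]$. It is therefore nondecreasing, and $\bar U'(0)=0$ makes it constant on $(-\infty,0]$. But (12) gives $\bar U''\ge\frac13\min_jc_j>0$ almost everywhere on $\{\bar U>0\}$, so the constant is zero. Hence $\hat U(0)=0$, that is, $\hat c=0$. This means $c_1=c_2=c_3$, a contradiction. $\square$

### 4.3 Arbitrarily many exercise intervals

The oscillation in (9) is hidden beneath the quadratic $Q$. We now add three regimes, in one of which $Q$ is cancelled. Given closed sets $\Gamma_i\subset[1,\infty)$, the associated *hitting rule* stops the first time $Z(t)\in\Gamma_{\epsilon(t)}$.

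**Theorem 4.3** *Let $0<p<1$ and $0\le\mu<\lambda$. There is a compact set $K\subset(0,\infty)$ with the following property. For every $N$ there is a fully connected model with six regimes, common drift $\mu$ and volatilities in $K$, in which one regime has at least $N$ exercise intervals of positive length.*

*In this model, starting from $x=y$ in any regime, no hitting rule whose sets each have fewer than $N$ components is optimal.*

Proof. The regimes are $0,1,\dots,5$. Until the last step, regimes $1,2,3$ form the closed cycle (8), regimes $4$ and $5$ are absorbing, and no transition enters regime $0$.

*Step 1: a tangency.* Given a function $f$ that is $C^2$ near $x$, consider the linear equations

$$
bf(x)-a\varphi(x)=\psi(x),\qquad bf'(x)-a\varphi'(x)=\psi'(x)\tag{13}
$$

for $(a,b)$. Call $(f,x)$ *regular* if $D=(f\varphi'-f'\varphi)(x)\neq0$, the solution has $a,b>0$, and $(bf-a\varphi-\psi)''(x)<0$. This is an open condition on $(f(x),f'(x),f''(x))$.

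Take $f_\infty(x)=1+\kappa x-g(x)$, which has $f_\infty(0)=0$ and $f_\infty'(0)=\kappa+p$. As $x\downarrow0$, we have $D\sim(\kappa+p)p(1-p)x^2$ and

$$
b=\frac{\psi\varphi'-\psi'\varphi}{D}\sim\frac{2\lambda}{(\kappa+p)x},\qquad a=\frac{\psi f_\infty'-\psi'f_\infty}{D}\sim\frac{\lambda}{p(1-p)x^2}.
$$

It follows that $bf_\infty''(x)-a\varphi''(x)-\psi''(x)\sim-2\lambda/x^2$. Hence $(f_\infty,x)$ is regular for all small $x>0$.

*Step 2: regimes 1 to 5.* Take $a_5=1$. By Lemma 4.1(b) and Step 1, there is $s\in(0,1/2)$ such that $u_5=0$ on $(0,2s]$ and $(f_\infty,x)$ is regular for all $x\in(0,s]$.

By Lemma 4.1(c), fix distinct $a_1,a_2,a_3$ so large that $k_\delta<s$ for all $\delta$. By Lemma 4.1(b), $k_\delta$ is bounded away from zero. Choose a sequence $\delta\to0$ along which $k_\delta\to k\in(0,s]$ and (9) holds.

Finally, by Lemma 4.1(c) and (d), fix $a_4$ so large that $u_4>0$ on $[k/2,1]$ and $(u_4,k)$ is regular.

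*Step 3: regime 0.* Let $(a,b)$ solve (13) for $(u_4,k)$, and put $G=bu_4-a\varphi-\psi$. Then $G(k)=G'(k)=0$, and

$$
d:=-k^2G''(k)/Q''>0.
$$

For small $\delta$, define $G_\delta=b_\delta u_4-a_\delta\varphi-\psi$ by the two linear conditions

$$
G_\delta(k_\delta)=-d\,\delta^2Q(0),\qquad k_\delta G_\delta'(k_\delta)=-d\,\delta\,Q'(0).
$$

Since $D\ne0$, these are uniquely solvable and $(a_\delta,b_\delta)\to(a,b)$. The function $t\mapsto\delta^{-2}G_\delta(k_\delta e^{\delta t})$ has the same value and slope at $0$ as $-dQ$. Its second derivative converges locally uniformly to $k^2G''(k)=-dQ''$. It therefore converges to $-dQ$.

Give regime $0$ the parameters

$$
a_0=a_\delta,\qquad q_{03}=d,\qquad q_{04}=b_\delta,\qquad q_{05}=n.
$$

On $(0,2s]$ we have $F_0=G_\delta+du_3$, independently of $n$. By (9),

$$
\delta^{-2}F_0(k_\delta e^{\delta t})\longrightarrow d\operatorname{Re}\big(Ae^{-\rho t}\big),\qquad t\ge0.\tag{14}
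$$

*Step 4: the intervals.* The limit in (14) changes sign infinitely often. Given $N$, we can thus fix a small $\delta$, with $a_\delta\in[a/2,2a]$ and $b_\delta>0$, and points

$$
k/2<x_1<x_1'<x_2<\dots<x'_{N-1}<x_N<2s
$$

such that $F_0(x_l)<0<F_0(x_l')$. By (4), $u_0$ is bounded uniformly in $n$. Hence (7) holds on a small interval around each $x_l$ once $n$ is large.

Now add to all rates an $\eta>0$ small enough to preserve these tests and the positivity of $u_4$ on $[k/2,1]$. We obtain disjoint open intervals $I_l\ni x_l$ and $J_l\ni x_l'$ in $(k/2,1)$ such that

$$
u_0=0\ \text{ and }\ F_0<0\ \text{ on }I_l,\qquad u_0>0\ \text{ on }J_l.
$$

The coefficients $a_1,\dots,a_5$ and $a$ do not depend on $N$, so the first assertion follows.

*Step 5: hitting rules.* Identify $z$ with $x=1/z$. A set $\Gamma_0$ with fewer than $N$ components either misses some $I_l$ or contains some $J_l$. An optimal rule cannot stop before $\tau^*$. With positive probability, the chain is in regime $4$ while $Z$ is still near $1$, the ratio $1/Z$ then stays in $[k/2,1]$, and the next switch is to regime $0$ with $1/Z$ in the interval in question. On this event the rule has not stopped earlier.

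If the interval is $J_l$, the rule stops where $u_0>0$. If it is $I_l$, the rule continues for a positive time, during which the discounted value process has the strictly negative drift $e^{-\lambda t}F_0(X(t),Y(t))$. Both contradict optimality. $\square$

**Remark 4.4** The first assertion also holds for the perpetual American put with reward $(1-X)_+^p$. The proof is the same with $\kappa=0$. Indeed, (4) is immediate, and the pointwise limit in Lemma 4.1(d) follows by letting $s\downarrow0$ in the proof of part (c). This reward is increasing and log-concave in $-\log X$, so it has a one-sided solution whenever $\log X$ is a Lévy process [12].

## 5 Geometric Brownian Motion with Switching Drift and Volatility

Theorem 4.3 does not control the size of the rates, nor the loss from using too few intervals. This section addresses both matters for $H(w)=w^p$, $0<p<1$, when the drift may also switch.

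### 5.1 Exponentially many intervals from short data

When $\beta_i$ is large, (5) says that $u_i$ is close to $(F_i/\beta_i)_+$. Rapidly switching regimes can therefore form averages, subtract a term and take positive parts. We first show that these operations can triple a frequency.

Let $\|t\|$ be the distance from $t$ to $\mathbb Z$, and put

$$
B(t)=\big(\tfrac1{36}-\|t\|^2\big)_+,\qquad\Pi(t)=\tfrac14-\|t\|^2,\qquad b_\theta=\tfrac19\big(2-\theta(1-\theta)\big).
$$

For $\theta\in\{0,\frac13,\frac23\}$ we have

$$
\Pi(3t)=9\sum_{j=0}^2B(t-j/3),\qquad B(t-\theta/3)=\big((1-\theta)\Pi(t)+\theta\,\Pi(t-\tfrac13)-b_\theta\big)_+.\tag{15}
$$

The first identity holds because the three supports tile the line. The second is immediate for $\theta=0$. Otherwise, the expression in parentheses is the maximum over integers $j,l$ of

$$
\tfrac1{36}-\big(t-(1-\theta)j-\theta(l+\tfrac13)\big)^2-\tfrac29\big((l-j+\tfrac13)^2-\tfrac19\big).
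$$

The terms with $j=l$ have maximum $\frac1{36}-\|t-\theta/3\|^2$. The others are at most $\frac1{36}-\frac2{27}<0$.

Define $N_{\ell,k}(w)=27^{-\ell}B(3^\ell w-k/9)$ for $\ell\ge0$ and $k=0,\dots,8$. Write $k=3j+3\theta$ with $j\in\{0,1,2\}$. For $\ell\ge1$, (15) gives

$$
N_{\ell,k}=(f_{\ell,k})_+,\qquad f_{\ell,k}=\sum_{k'}P_{kk'}N_{\ell-1,k'}-27^{-\ell}b_\theta.\tag{16}
$$

Here $P$ is the stochastic matrix with entries $(1-\theta)/3$ for $k'\equiv j$, and $\theta/3$ for $k'\equiv j+1\pmod3$, and zero otherwise.

On $[2,5/2]$ we also have $N_{0,k}=(f_{0,k})_+$ with $f_{0,k}=\frac1{36}-(w-c_k)^2$, where $c_k$ is the point of $k/9+\mathbb Z$ nearest to $9/4$. On this interval the $f_{\ell,k}$ are bounded and Lipschitz, uniformly in $\ell$.

**Theorem 5.1** *Fix rational $p\in(0,1)$ and $\lambda>0$. For all large $d$ there is a fully connected model with $9d+10$ regimes and nonpositive drifts in which one regime has at least $3^d/4$ exercise intervals. Each $a_i$, $\mu_i$ and $q_{ij}$ is a ratio of integers with $O(d)$ binary digits.*

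Proof. Constants depend only on $p$ and $\lambda$. Put $w=1/x-1$ and $\chi(x)=x^2(1-x)^{p-2}$. Then

$$
L_ig=\chi\cdot\big(-p(1-p)a_i-p\mu_iw-\lambda w^2\big).
$$

The range $2\le w\le5/2$ corresponds to $x\in I_{-1}:=[2/7,1/3]$. Let $n=10^{4d}$, and introduce the following regimes.

- Regime $\ast$ is absorbing and driftless. Its coefficient $a_\ast$ is a rational number so small that $u_\ast=0$ on $I_{-1}$, which is possible by Lemma 2.3(b).
- Regime $(0,k)$ has $p(1-p)a=\lambda(c_k^2-\frac1{36})$ and $p\mu=-2\lambda c_k$. It switches to $\ast$ at rate $n$.
- For $1\le\ell\le d$, regime $(\ell,k)$ has $\mu=0$ and $p(1-p)a=\lambda n27^{-\ell}b_\theta$. It switches to $(\ell-1,k')$ at rate $n^2P_{kk'}$.

Let $\alpha=1/(200(d+1))$, and obtain $I_\ell$ by removing length $\alpha$ from each end of $I_{\ell-1}$. Put $\Delta_{-1}=0$ and

$$
\Delta_\ell=\max_k\,\max_{I_\ell}|nu_{\ell,k}-\lambda\chi N_{\ell,k}|.
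$$

For $i=(\ell,k)$, the choice of coefficients and (16) give

$$
|nF_i/\beta_i-\lambda\chi f_{\ell,k}|\le\Delta_{\ell-1}+C/n\quad\text{on }I_{\ell-1}.\tag{17}
$$

Apply (5) on $I_{\ell-1}$ with $x\in I_\ell$. If $\zeta$ is an independent exponential time of rate $\beta_i$, it takes the form

$$
nu_i(x)=\sup_\tau E\Big[I_{\{\zeta<\tau\wedge T\}}\frac{nF_i}{\beta_i}(X^i(\zeta))+I_{\{T\le\tau\wedge\zeta\}}\,nu_i(X^i(T))\Big].
$$

Since $(a_i+|\mu_i|)/\beta_i\le C/n$, the Burkholder–Davis–Gundy inequality gives $E|X^i(\zeta\wedge T)-x|^4\le Cn^{-2}$. In particular, $P(T\le\zeta)\le Cn^{-2}\alpha^{-4}$.

By (4), (17) and the Lipschitz bound, each expectation above differs from $\lambda\chi f_{\ell,k}\,P(\zeta<\tau)$, evaluated at $x$, by at most

$$
\Delta_{\ell-1}+Cn^{-1/2}+Cn^{-1}\alpha^{-4}.
$$

The supremum over $\tau$ of $f_{\ell,k}P(\zeta<\tau)$ is $N_{\ell,k}$, so the same quantity bounds $\Delta_\ell$. Hence

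$$
\Delta_\ell\le Cd\,100^{-d}=o(27^{-d}),\qquad \ell\le d.
$$

Now take $i=(d,0)$, for which $f_{d,0}=27^{-d}(\frac1{36}-\|3^dw\|^2)$. The range $2.1\le w\le2.4$ lies in the interior of $I_d$, which does not depend on $d$. By (17), for large $d$ we have $F_i\ge cn27^{-d}$ at the points of this range where $3^dw$ is an integer.

Around each point where $3^dw\in\mathbb Z+\frac12$, take the $x$-interval of radius $3^{-d}/100$. There $\|3^dw\|\ge1/3$, so $F_i\le-cn27^{-d}$. The second term of (7) is $O(81^d)=o(n27^{-d})$. Lemma 2.3 therefore yields at least $0.3\cdot3^d-1$ exercise points separated by continuation points.

Finally, add $\eta=n^{-3}$ to every rate. Since the drifts are nonpositive, (3) holds with $r=p$, $r'=1$ and $\vartheta=\lambda/2$. By Lemma 2.3(c), $F_i$ changes by $O(d/n)$, so all the tests remain valid. $\square$

Thus no algorithm can list the exercise intervals of all such models in time polynomial in the length of the data.

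### 5.2 The loss from using thresholds

A *threshold rule* is a hitting rule with $\Gamma_i=[k_i,\infty)$, where $k_i=\infty$ is allowed. Define

$$
\gamma(p)=\max_{0\le\theta\le1}\Big[(1-\theta)^p+\tfrac12\big(1-2^{-\theta}\big)\Big].
$$

Then $\gamma(p)>1$ for $p<\frac12\log2$, and $\gamma(p)\to5/4$ as $p\downarrow0$.

**Proposition 5.2** *Let $0<p<1$.*

(a) *In every model satisfying Condition 2.1, some threshold rule earns at least $2^{p-1}$ times the value from every initial state.*

(b) *For every $\gamma<\gamma(p)$, there are a three-regime model satisfying Condition 2.1 and an initial state at which the value is at least $\gamma$ times the reward of every threshold rule.*

Proof. (a) Let $k_i$ be the smallest ratio $y/x$ in $\mathcal S_i$. For $y\ge k_ix$, subadditivity and concavity of $w^p$ give

$$
v_i(x,y)\le v_i(x,k_ix)+(y-k_ix)^p=(k_ix-x)^p+(y-k_ix)^p\le2^{1-p}(y-x)^p.
$$

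The rule with these levels stops no later than $\tau^*$. The claim follows from the martingale property of the discounted value up to $\tau^*$.

(b) Let regimes $1$ and $2$ be absorbing and driftless, with $a_1=a$ and $a_2=1$. Regime $0$ has $a_0=a$ and drift $\mu=\lambda/2$. For $s>0$, start in regime $0$ from $x=1$ and $y=e^{\mu s}$. Put

$$
h_0=(y-1)^p,\qquad q_{01}=\frac{\log2}{s},\qquad q_{02}=\frac{q_{01}h_0}{2v_2(1,1)}.
$$

Along the path $(X^0,Y^0)$ with the regime frozen at $0$, define for $t\in[0,\infty]$

$$
\Phi_a(t)=e^{-\beta_0t}h(X^0(t),Y^0(t))+\int_0^te^{-\beta_0\xi}(q_{01}v_1+q_{02}v_2)(X^0(\xi),Y^0(\xi))\,d\xi.
$$

The value is $\sup_\tau E\Phi_a(\tau)$. A threshold rule earns at most $E\Phi_a(\tau')$, where $\tau'$ is the first time $Y^0/X^0\ge k_0$.

Let $a\to0$ with $s$ fixed. The tail bound in Example 2.2 provides uniform integrability. It follows that $v_1\to h$ locally uniformly and $E\sup_t|\Phi_a(t)-\Phi_0(t)|\to0$. Here $\Phi_0$ is the deterministic function, continuous on $[0,\infty]$, obtained from $X^0(t)=e^{\mu t}$ and $v_1=h$.

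The limiting ratio $e^{\mu(s-t)_+}$ is strictly below its initial value for all $t>0$. Hence, for every $\eta>0$, $P(\eta\le\tau'\le1/\eta)\to0$ uniformly in $k_0$. The value therefore tends to $\max_t\Phi_0(t)$, while threshold rules earn at most $\max\{\Phi_0(0),\Phi_0(\infty)\}+o(1)$.

Now let $s\to0$, so that $h_0\to0$ and $\beta_0s\to\log2$. By dominated convergence, for each $\theta\in[0,\infty]$,

$$
\frac{\Phi_0(\theta s)}{h_0}\longrightarrow2^{-\theta}(1-\theta)_+^p+\log2\int_0^\theta2^{-\xi}\Big[(1-\xi)_+^p+\tfrac12\Big]d\xi.
$$

This limit equals $1$ at $\theta=0$ and is at most $1$ at $\theta=\infty$. For $\theta\le1$ it is at least $(1-\theta)^p+\frac12(1-2^{-\theta})$. Choosing $s$ and then $a$ small proves (b). $\square$

The two bounds do not match, and we have not determined the exact worst-case ratio.
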